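Claude

*Autonomous unpublished manuscript*

*Research article*

# Query lower bounds for estimating the diminishing-return ratio and testing monotone submodularity

**Abstract:** Guarantees for non-submodular maximization are often expressed through the diminishing-return ratio $\gamma$, and several streaming algorithms take this ratio as input. We ask whether it can be estimated from function values when a fraction $\varepsilon$ of the $2^n$ values may be disregarded as outliers. We prove two lower bounds for adaptive randomized algorithms with two-sided error, on inputs promised to be normalized and monotone. First, $2^{\Omega(\sqrt n)}$ queries are needed to distinguish a submodular function from one that is $10^{-4}$-far, in Hamming distance, from every monotone function with a positive ratio. Second, testing monotone submodularity at a sufficiently small constant distance requires $2^{\Omega(n)}$ queries. This is optimal up to the constant in the exponent, although monotonicity alone is testable with $O(n)$ queries and submodularity alone with $2^{O(\sqrt n\log n)}$. At a distance of order $1/\sqrt n$, the bound $2^{\Omega(n)}$ also holds for a small constant gap in the ratio.

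**Keywords:** non-submodular; diminishing-return ratio; monotone submodular function; property testing; query complexity

**Mathematics Subject Classification:** 68Q17, 68W20, 90C27

## 1. Introduction

Data summarization, sensor placement and experimental design all lead to maximizing a monotone set function $f:2^E\to\mathbb R_+$ under a cardinality constraint. When $f$ is not submodular, the quality of a solution is commonly bounded in terms of its diminishing-return ratio $\gamma(f)$. The streaming algorithms of Li, Cai, Tan, Wang and Zhou [1] are of this kind, and they receive $\gamma$ as input. Section 2.2 of [1] proposes to estimate it from marginal gains on sampled sets, and points out that such an estimate is not a certified lower bound. It is natural to ask whether a better sampling scheme could certify anything.

The exact ratio is out of reach for a trivial reason: raising one hidden value of $f(S)=|S|$ by one can take the ratio from $1$ to $0$. A meaningful question must therefore forgive rare exceptions. Formally, we study the estimation of

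$$\gamma_\varepsilon(f)=\sup\{\gamma(g):\ g\text{ is monotone and differs from }f\text{ on at most }\varepsilon2^n\text{ sets}\},\tag{1.1}$$

where $n=|E|$ and $f$ is available through a value oracle.

### 1.1. Related work

Wang et al. [2] and Li et al. [1] analyzed streaming algorithms through the diminishing-return ratio. For particular objectives, related ratios have been bounded from the formula of the objective, as Bian et al. [3] did for Bayesian A-optimal design.

In the oracle model, the closest work concerns testing submodularity, a question raised by Parnas, Ron and Rubinfeld [4]. Seshadhri and Vondrák [5] gave a tester with $(1/\varepsilon)^{O(\sqrt n\log n)}$ queries. Recently, Palit and Yoshida [6] proved a nearly matching lower bound of $2^{\Omega(\sqrt n)}$. Monotonicity is testable with $O(n/\varepsilon)$ queries [7]. These testers do not combine into a tester for monotone submodularity, because the repair in [5] lowers values on up-sets and can destroy monotonicity. Haris and Palit [8] observed a similar conflict between repairs for $k$-submodular functions. In $\ell_p$ distance the situation is different: submodularity of bounded functions is testable with a constant number of queries [9].

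Our constructions borrow several devices. We use Talagrand's random terms [10], as in the monotonicity lower bounds of [11, 12], and the tribes of Ben-Or and Linial [13]. Planting dips on nearly disjoint sets follows Balcan and Harvey [14]. Hiding a violation in a matching between distant points is in the spirit of Halevy and Kushilevitz [15].

### 1.2. Our results and organization

We prove two theorems for normalized monotone inputs and large $n$.

- **Theorem 1.** Distinguishing $\gamma(f)=1$ from $\gamma_\varepsilon(f)=0$, with $\varepsilon=10^{-4}$, requires $2^{\Omega(\sqrt n)}$ queries.
- **Theorem 2.** For a small absolute constant $\varepsilon_0>0$, distinguishing $\gamma(f)=1$ from $\gamma_{\varepsilon_0}(f)<1$ requires $2^{\Omega(n)}$ queries. At distance $\varepsilon_0/\sqrt n$, the same bound holds with a small constant gap in the ratio.

Theorem 1 rules out estimating the ratio within any factor from polynomially many values. Theorem 2 shows that the subexponential tester of [5] has no analogue for monotone submodular functions. To our knowledge, both results are new. They concern a different property from the one in [6] and do not imply that result.

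Section 2 gives the definitions and a tool that transfers agreement from typical sets to very rare ones. Section 3 presents the two constructions and proves the theorems. Section 4 concludes.

## 2. Preliminaries

### 2.1. Definitions and results

Write $S+e=S\cup\{e\}$, $f(T|S)=f(S\cup T)-f(S)$ and $f(e|S)=f(\{e\}|S)$. A function is normalized if $f(\emptyset)=0$. It is submodular if and only if

$$f(e|S)\ge f(e|S+e')\quad\text{for all }S\text{ and distinct }e,e'\notin S.\tag{2.1}$$

This condition is symmetric in $e$ and $e'$. Throughout, $\psi(x)=x(2n-x)$. On $\{0,\dots,n\}$ its increments are at least $1$ and its second differences equal $-2$.

**Definition 1.** For a monotone $g:2^E\to\mathbb R$, the *diminishing-return ratio* $\gamma(g)$ is the largest $\gamma\in[0,1]$ such that $\gamma\,g(e|T)\le g(e|S)$ whenever $S\subseteq T$ and $e\notin T$.

Thus $\gamma(g)=1$ means that $g$ is submodular, and $\gamma(g)>0$ means that a zero marginal gain stays zero on all supersets.

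**Definition 2.** The distance $\operatorname{dist}(f,g)$ is the fraction of subsets on which $f$ and $g$ differ. An algorithm *distinguishes* two classes if, on every normalized monotone input from either class, it names the correct class with probability at least $2/3$.

The comparison function $g$ in (1.1) need not be normalized or non-negative, which only strengthens our results. Adding elements that $f$ ignores does not increase $\gamma_\varepsilon(f)$, since some restriction of $g$ to the original elements is at least as close to $f$ as $g$ is. It therefore suffices to construct instances with at most $n$ elements.

**Lemma 1.** *Let $f_{\rm yes}$ and $f_{\rm no}$ be random normalized monotone functions. Suppose that $f_{\rm yes}$ lies in the first class with probability $1-o(1)$, and that $f_{\rm no}$ lies in the second with probability at least a constant $\alpha>0$. Suppose also that, for every deterministic algorithm with $s$ queries, the two transcripts have total variation distance $o(1)$. Then distinguishing the classes requires $\Omega(s)$ queries.*

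*Proof.* A constant number of repetitions reduces the error of a distinguisher to $\alpha/4$. Its acceptance probabilities on the two distributions then differ by at least $\alpha/2-o(1)$. The same holds for some fixed choice of its random bits, so the repeated algorithm makes more than $s$ queries. $\square$

We also use Daykin's inequality [16]: any two families $\mathcal A,\mathcal B$ of subsets of a finite set satisfy

$$|\mathcal A|\,|\mathcal B|\le|\{S\cup T:S\in\mathcal A,T\in\mathcal B\}|\cdot|\{S\cap T:S\in\mathcal A,T\in\mathcal B\}|.\tag{2.2}$$

### 2.2. Transferring agreement to rare sets

The next lemma is related to the correlation inequality of Gladkov [17].

**Lemma 2.** *Let $g:2^R\to\mathbb R$ be monotone with $\gamma(g)>0$. If $g$ equals $c$ on more than $3/4$ of the subsets of $R$, then $g(R)=c$.*

*Proof.* Let $\operatorname{cl}(S)=\{e\in R:g(e|S)=0\}$. Since zero gains persist, $g(\operatorname{cl}(S))=g(S)$. Moreover, if $S\subseteq T$ and $g(S)=g(T)$, then $\operatorname{cl}(S)=\operatorname{cl}(T)$. One inclusion follows from persistence and the other from monotonicity.

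Divide the sets of value $c$ into classes according to their closures. By the last observation, sets $S,T$ from different classes satisfy $g(S\cap T)<c<g(S\cup T)$.

Suppose $g(R)\ne c$. Then each of these closures is a proper subset of $R$, so each class has measure at most $1/2$. Some union $\mathcal A$ of classes has measure in $[1/4,1/2]$: take one class of measure at least $1/4$ if there is one, and otherwise add classes one at a time. The remaining classes form a family $\mathcal B$ of measure at least $1/4$. By (2.2),

$$\tfrac1{16}\le\Pr[g>c]\,\Pr[g<c]<\tfrac1{64},$$

a contradiction. $\square$

Let the ground set be a disjoint union $V\cup Q$, and call the elements of $Q$ *triggers*. Let $R:2^Q\to2^V$ preserve inclusion, with $R(\emptyset)=\emptyset$. Given a monotone $F:2^V\to\mathbb R$ and a number $M\ge F(V)-F(\emptyset)$, define, for $S\subseteq V$ and $q\subseteq Q$,

$$f(S\cup q)=F(S\cup R(q))-F(\emptyset)+M\psi(|q|),\qquad \sigma(S\cup q)=S\cup R(q)\cup q.\tag{2.3}$$

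**Lemma 3.** *(a) The function $f$ is normalized and monotone. It is submodular if $F$ is.*

*(b) If $g$ is monotone, $\gamma(g)>0$ and $\operatorname{dist}(f,g)\le\varepsilon$, then $g(\sigma(X))\ne f(\sigma(X))$ for at most a fraction $4\varepsilon$ of all sets $X$.*

*Proof.* (a) The first assertion is immediate. Let $F$ be submodular. For $e\in V$, the gain $f(e|S\cup q)=F(e|S\cup R(q))$ is non-increasing in $S\cup q$. For two triggers, the first term of (2.3) has second difference at most $2M$ and the last term has second difference $-2M$. Hence (2.1) holds.

(b) The sets with a given image under $\sigma$ form a subcube. Its top is that image, and $f$ is constant on it. If $g$ and $f$ differ at the top, then by Lemma 2 they differ on at least a quarter of the subcube. Summing over the subcubes proves the claim. $\square$

## 3. Main results

### 3.1. Ratio one versus ratio zero

In the first construction, an address makes a set $T_j$ redundant, and a hidden term $U_j$ makes an element $w$ redundant. If $U_j\subseteq T_j$, a positive ratio forces the address to make $w$ redundant as well. The no-instance violates this implication.

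**Construction 1.** Let $m=\lfloor(n-1)/2\rfloor$, $d=\lfloor\sqrt m/8\rfloor$ and $N=2^d$. Take $|Q|=|Y|=m$ and $V=Y+w$. For $j\in[N]$, draw independent uniform sequences $A_j\in Q^d$ and $U_j,U'_j\in Y^d$. In unions and inclusions, a sequence stands for the set of its entries. We call the $A_j$ *addresses*.

We define sets $T_j\subseteq Y$ and a family $\mathcal H\subseteq2^Y$. In both cases, $\mathcal H$ contains every $y$ with $|y|\ge0.6m$.

- *Yes-instance.* Each $T_j$ consists of $2d$ fresh independent uniform samples from $Y$. The other members of $\mathcal H$ are the sets containing some $U_l$.
- *No-instance.* Let $T_j=U_j\cup U'_j$. The other members of $\mathcal H$ are the sets that, for some $l$, contain $U_l$ and fewer than $0.8d$ of the $d$ entries of $U'_l$.

Let $R(q)=\emptyset$ if $q$ contains no address, $R(q)=T_j$ if $j$ is the only index with $A_j\subseteq q$, and $R(q)=Y$ otherwise. For $y\subseteq Y$, put

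$$F(y)=\psi(|y|)+\mathbf 1[y\in\mathcal H],\qquad F(y+w)=\psi(|y|)+1.$$

Define $f$ by (2.3) with $M=n^2+1$.

The function $F$ is monotone in both cases. In the yes-instance, $\mathcal H$ is closed under supersets, so the gain of $w$ is non-increasing. The term $\psi$ gives (2.1) for pairs in $Y$. By Lemma 3, $f_{\rm yes}$ is submodular.

**Lemma 4.** *For large $n$ and $\varepsilon=10^{-4}$, we have $\gamma_\varepsilon(f_{\rm no})=0$ with probability at least $0.006$.*

*Proof.* Choose $j\in[N]$, $q\subseteq Q$ and $y\subseteq Y$ uniformly and independently. Let $\mathcal E$ be the event that

1. $A_j\not\subseteq q$, and $q\cup A_j$ contains no $A_l$ with $l\ne j$;
2. $|y\cup T_j|\le m/2$, and $y\cup T_j$ contains no $U_l$ with $l\ne j$;
3. $y\cup U_j$ contains fewer than $0.8d$ entries of $U'_j$.

We first average over the instance as well. By the central limit theorem, each of $|q|$ and $|y|$ is at most $m/2-2d$ with probability at least $0.3$. Condition on both events. The other addresses all fail to lie in $q\cup A_j$ with probability at least $(1-2^{-d})^{N-1}\ge\exp(-1)$. Independently, the same bound holds for the other terms and $y\cup T_j$. The remaining requirements fail with probability $o(1)$.

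Hence $\Pr[\mathcal E]\ge0.09\exp(-2)-o(1)\ge0.012$. It follows that, with probability at least $0.006$, the instance satisfies $\Pr_{j,q,y}[\mathcal E]\ge0.006$. Fix such an instance.

Put $X_1=y\cup U_j\cup q$ and $X_2=y\cup q\cup A_j$. On $\mathcal E$ we have

$$\sigma(X_1)=X_1\subseteq\sigma(X_2),\qquad f(w|\sigma(X_1))=0,\qquad f(w|\sigma(X_2))=1.$$

Thus any $g$ with $\gamma(g)>0$ differs from $f$ at $\sigma(X)$ for some $X\in\{X_1,X_1+w,X_2,X_2+w\}$.

On $\mathcal E$, each of these four sets determines $j$. The probability that $\mathcal E$ occurs and the set takes a prescribed value is therefore at most $N^{-1}2^d2^{-2m}=2\cdot2^{-(2m+1)}$. By Lemma 3(b),

$$0.006\le4\cdot2\cdot4\operatorname{dist}(f,g).$$

So $\operatorname{dist}(f,g)>10^{-4}$. $\square$

**Lemma 5.** *For every deterministic algorithm with $s=\lfloor2^{d/20}\rfloor$ queries, the transcripts on $f_{\rm yes}$ and $f_{\rm no}$ have total variation distance $o(1)$.*

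*Proof.* Fix the addresses. A query *opens* $j$ if $j$ is the only index whose address it contains.

In the no-instance, $\mathcal H$ is a symmetric function of the pairs $(U_l,U'_l)$. Given the multiset of pairs, successively opened addresses draw from it uniformly without replacement. We may therefore assume that the $i$-th address opened receives the set $U_i\cup U'_i$.

Define an *ideal run* that uses these same sets, but replaces $\mathcal H$ by

$$\mathcal H^\circ=\{y:\ |y|\ge0.6m,\text{ or }U_l\subseteq y\text{ for some }l>s\}.$$

A run on the yes-instance is obtained by adding to $\mathcal H^\circ$ the supersets of $s$ fresh terms $\widetilde U_1,\dots,\widetilde U_s$. Each real run agrees with the ideal run until a query is classified differently.

Except with probability $2^m\exp(-2m(N-s)/N)=o(1)$, the family $\mathcal H^\circ$ contains every $y$ with $(|y|/m)^d\ge2m/N$. Fix $U_{s+1},\dots,U_N$ with this property. Consider a query $S\cup q$ of the ideal run, and put $y=(S\cap Y)\cup R(q)$. We may assume $|y|<0.6m$.

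*Case 1: $y\in\mathcal H^\circ$.* The yes-instance agrees. Let $l>s$ be the least index with $U_l\subseteq y$. The no-instance disagrees only if $y$ contains at least $0.8d$ entries of $U'_l$. These entries are independent of the ideal run, so Hoeffding's inequality bounds the probability by $\exp(-0.08d)$.

*Case 2: $y\notin\mathcal H^\circ$.* A disagreement must be caused by some $\widetilde U_i$ or $U_i$ with $i\le s$. A fresh term, or the term of a pair not yet opened, lies in $y$ with conditional probability $(|y|/m)^d<2m/N$.

For an opened pair, condition at each position on the two entries of $U_i$ and $U'_i$, but not on their order. The ideal run does not depend on these orders. For this pair to put $y$ in $\mathcal H$, more than $0.2d$ positions must have exactly one entry in $y$, and at every such position that entry must belong to $U_i$. This has probability at most $2^{-0.2d}$.

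The total probability of a disagreement is at most

$$o(1)+s\exp(-0.08d)+s^2\left(4m/N+2^{-0.2d}\right)=o(1).\qquad\square$$

**Theorem 1.** *Let $\varepsilon=10^{-4}$. Distinguishing $\gamma(f)=1$ from $\gamma_\varepsilon(f)=0$ requires $2^{\Omega(\sqrt n)}$ queries, even for normalized monotone functions with integer values of size $O(n^4)$.*

*Proof.* Apply Lemma 1 to Construction 1, using Lemmas 4 and 5. $\square$

In particular, let $\rho(n)\ge1$ be arbitrary. An estimator that returns a number in $[\gamma(f)/\rho(n),\ \rho(n)\gamma_\varepsilon(f)]$ with probability $2/3$ needs $2^{\Omega(\sqrt n)}$ queries, because its output is positive in one case and zero in the other.

### 3.2. A fully exponential lower bound

To go beyond the exponent $\sqrt n$, we use whole levels of a cube as addresses. Each address specifies linear functions, and triggers force these functions to control certain gains far above the middle of the cube. In the no-instance, the constraints from a hidden tuple of addresses are incompatible.

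**Construction 2.** Let $r$ be the largest power of two with $3r^2\le n$, and put $m=r^2>n/12$. Fix an integer $1\le J\le r$, and set

$$p=2^{-6},\quad K=2^{11},\quad\kappa=m/K,\quad t=4\kappa,\quad\lambda=2^{26},\quad N=2^{t/16}.$$

*Elements.* Let $V=A\cup Y\cup W$, where $|A|=m$ and $Y=[r]\times[r]$. The set $W$ is the disjoint union of the sets $W_\theta=\{w_{\theta,1},\dots,w_{\theta,K}\}$ for $\theta\in[J]$. For each $\theta$, fix a partition of the level $\{a\subseteq A:|a|=m/2+\theta\}$ into classes numbered $1,\dots,N$, whose sizes differ by at most one.

*Random sets.* A $p$-random set contains each element of $Y$ independently with probability $p$. We choose $C^i_j\subseteq Y$ for $i\in[K]$ and $j\in[N]$.

- *Yes-instance.* The sets $C^i_j$ are independent and $p$-random.
- *No-instance.* Choose independent $(p/2)$-random *cores* $D_1,\dots,D_N$ and independent uniform permutations $\pi_1,\dots,\pi_K$ of $[N]$. Let $C^i_j$ be the union of $D_{\pi_i(j)}$ and a fresh $\frac p{2-p}$-random set. Each $C^i_j$ is again $p$-random.

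*Building blocks.* For $y\subseteq Y$ and $I\subseteq[K]$, write $z=Y\setminus y$ and define

$$h^-(y,I)=-|z|-\sum_{i\notin I}|z|,\qquad h_j(y,I)=-|z|-\sum_{i\notin I}|z\setminus C^i_j|,$$

$$h^+=\min\Big\{0,\ \ell_*,\ \min_{i,j}\ell_{ij}\Big\},$$

where

$$\ell_*(y,I)=t+\kappa|I|-|z|,\qquad\ell_{ij}(y,I)=t+\kappa|I\setminus\{i\}|-|z\cap C^i_j|.$$

For $a\subseteq A$, let

$$\varphi_\theta(a,\cdot,\cdot)=\begin{cases}h^-&\text{if }|a|<m/2+\theta,\\ h_j&\text{if }|a|=m/2+\theta\text{ and }a\text{ is in class }j,\\ h^+&\text{if }|a|>m/2+\theta.\end{cases}$$

For $S\subseteq V$, write $a=S\cap A$, $y=S\cap Y$ and $I_\theta=\{i:w_{\theta,i}\in S\}$. Put $M_0=2(K+1)m\lambda^J$ and

$$F(S)=M_0\psi(|a|)+\sum_{\theta=1}^J\lambda^\theta\varphi_\theta(a,y,I_\theta).\tag{3.1}$$

*Triggers.* The set $Q$ is the disjoint union of $3r$ *tribes* $Q^1_x,Q^2_x,Q^3_x$, $x\in[r]$, each of size $\log_2r$. The set $R(q)$ is the union of the contributions of the tribes contained in $q$:

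- $Q^1_x$ contributes all of $Y$ except row $x$;
- $Q^2_x$ contributes all of $Y$ except column $x$;
- $Q^3_\theta$ contributes $A\cup(W\setminus W_\theta)$ if $\theta\le J$, and nothing otherwise.

For $e=(x,x')\in Y$, put $Q_e=Q^1_x\cup Q^2_{x'}$, so that $R(Q_e)=Y\setminus\{e\}$. Define $f$ by (2.3) with $M=M_0(n^2+1)$. For large $n$, at most $3m\le n$ elements are used.

In both cases the building blocks are monotone and satisfy $h^-\le h_j\le h^+\le0$. Hence $F$ and $f$ are monotone. The gain of an element of $Y$ in $h^+$ lies in $[0,1]$, and

$$h^+(y,\emptyset)=\min\{0,t-|z|\},\qquad h^+(y,[K])=0.\tag{3.2}$$

First, we treat the yes-instance.

**Lemma 6.** *With probability $1-o(1)$, the function $f_{\rm yes}$ is submodular.*

*Proof.* The intersection of two differently indexed sets $C^i_j$ has expected size $p^2m=\kappa/2$. By the Chernoff bound, its size exceeds $3\kappa$ with probability at most $2^{-3\kappa}$. There are at most $K^22^{\kappa/2}$ pairs, so we may assume that all these intersections have size at most $3\kappa$.

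We show that $h^+$ is submodular. It is a minimum of affine functions with non-negative coefficients. Let $\ell$ and $\ell'$ attain the minimum at $X=(y,I)$ and $X'=(y',I')$, respectively. If the coefficients of $\ell$ dominate those of $\ell'$, then

$$h^+(X\cap X')+h^+(X\cup X')\le\ell(X\cap X')+\ell'(X\cup X')\le\ell(X)+\ell'(X').$$

The reverse domination is symmetric. The only remaining case is $\ell=\ell_{ij}$ and $\ell'=\ell_{i'j'}$ with $(i,j)\ne(i',j')$. With $z'=Y\setminus y'$, we have $|z\cap C^i_j|+|z'\cap C^{i'}_{j'}|\le|z\cup z'|+3\kappa$. Therefore

$$\ell(X)+\ell'(X')\ge2t+\kappa(|I\cap I'|-1)-|z\cup z'|-3\kappa=\ell_*(X\cap X').$$

The right side is at least $h^+(X\cap X')+h^+(X\cup X')$, as required.

The functions $h^-$ and $h_j$ are submodular by inspection. This gives (2.1) for $F$ and two elements outside $A$.

Next, the gain of any element in $h^-$ is at least its gain in $h_j$, which is at least its gain in $h^+$. The first comparison is immediate. For an element of $Y$, the second holds because its gain is at least $1$ in $h_j$ and at most $1$ in $h^+$. For an index $i$, submodularity and (3.2) bound its gain in $h^+$ by

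$$\min\{0,t-|z\cap C^i_j|\}-\min\{0,t-|z|\}\le|z\setminus C^i_j|,$$

which is its gain in $h_j$. Adding an element to $a$ can only change a block from $h^-$ to some $h_j$, or from some $h_j$ to $h^+$. So (2.1) holds when exactly one of the two elements is in $A$.

Finally, the sum in (3.1) lies in $[-M_0,0]$, so the term $M_0\psi$ gives (2.1) for two elements of $A$. Thus $F$ is submodular, and Lemma 3(a) completes the proof. $\square$

The following lemma is the main step.

**Lemma 7.** *Let $\varepsilon=2^{-K-52}J/r$ and $\delta=\lambda^{-J-1}$. With probability $1-o(1)$, we have $\gamma_\varepsilon(f_{\rm no})\le1-\delta$.*

*Proof.* Each core has expected size $4t$. By the Chernoff bound, all cores have size at least $3t$, except with probability $N\exp(-t/8)=o(1)$. Fix such an instance. Suppose that a monotone $g$ satisfies $\operatorname{dist}(f,g)\le\varepsilon$ and $\gamma(g)\ge\gamma:=1-\delta$. Call a set *correct* if $g$ and $f$ agree on it.

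*Step 1: a random configuration.* Choose the following uniformly and independently:

- indices $\theta\in[J]$ and $l\in[N]$;
- a set $y\subseteq Y$, with complement $z=Y\setminus y$;
- a set $q\subseteq Q$ containing no whole tribe.

Then choose a uniform $b\subseteq W\setminus W_\theta$. For each $i\in[K]$, choose $a_i$ uniformly from class $\pi_i^{-1}(l)$ of level $m/2+\theta$. Abbreviate $w_i=w_{\theta,i}$, $D=D_l$ and $C^i=C^i_{\pi_i^{-1}(l)}$, so that $D\subseteq C^i$ for every $i$. Define

$$S_i=a_i\cup y\cup b\cup q,\qquad P_{i,e}=a_i\cup(Y\setminus\{e\})\cup b\cup q\cup Q_e,$$

$$O=A\cup y\cup(W\setminus W_\theta)\cup q\cup Q^3_\theta.$$

The $2K+2$ *base sets* are $S_i$ and $S_i+w_i$ for $i\in[K]$, together with $O$ and $O\cup W_\theta$. For $e\in Y$, the $3K+1$ *sets of $e$* are $S_i+w_i+e$, $P_{i,e}$ and $P_{i,e}+e$ for $i\in[K]$, together with $O+e$.

Let $e$ be uniform and independent of the other choices. We claim that each listed set is incorrect with probability at most $\xi=2^{-37}$. Each has the form $\sigma(X)$ for a random set $X$:

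- for the sets built from $S_i$, take $X$ to be the set itself;
- for $P_{i,e}$, take $X=a_i\cup(y\setminus\{e\})\cup b\cup q\cup Q_e$, and add $e$ for $P_{i,e}+e$;
- for $O$, take $X=a'\cup y\cup b\cup q\cup Q^3_\theta$ with $a'\subseteq A$ uniform, and add $e$ or $W_\theta$ as needed.

We bound the density of $X$ relative to the uniform distribution by multiplying the following factors.

1. For large $m$, each level used has at least $2^m/(20r)$ members, and each class has at least half the average size. So $a_i$ contributes a factor of at most $40r/J$, and it determines $\theta$.
2. Fixing the membership of $e$ and of the elements of $W_\theta$ contributes at most $2^{K+1}$.
3. The set $q$ contributes at most $(1-1/r)^{-3r}\le64$.
4. Adding $Q_e$ costs nothing more. The union determines $e$, which has probability $r^{-2}$, and at most $r^2$ sets $q$ give the same union.
5. In the same way, adding $Q^3_\theta$ contributes at most $r/J$ and determines $\theta$. This factor replaces factor 1, since $a'$ is uniform.

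Every density is thus at most $2^{K+13}r/J$. By Lemma 3(b), each listed set is incorrect with probability at most $4\varepsilon\,2^{K+13}r/J=\xi$.

Call $e$ *faulty* if one of its sets is incorrect, and let $\Phi$ be the number of faulty elements. Then

$$\mathbb E\Phi\le(3K+1)\xi m,\qquad\Pr[\text{some base set is incorrect}]\le(2K+2)\xi.\tag{3.3}$$

In Steps 2 and 3, assume that all base sets are correct. Let $G$ be the set of non-faulty elements of $z\setminus D$.

*Step 2: an upper bound on $g(W_\theta|O\cup G)$.* For $e\in G$, we have $S_i\cup(G\setminus\{e\})\subseteq P_{i,e}$ and $e\notin P_{i,e}$. Adding the elements of $G$ one at a time and applying Definition 1 gives

$$\begin{aligned}g(w_i|S_i\cup G)&=g(w_i|S_i)+g(G|S_i+w_i)-g(G|S_i)\\&\le\lambda^\theta|z\setminus C^i|+\sum_{e\in G}\left(\gamma^{-1}f(e|S_i+w_i)-\gamma f(e|P_{i,e})\right).\end{aligned}\tag{3.4}$$

Consider the contributions of the summands of (3.1) to $f(e|S_i+w_i)-f(e|P_{i,e})$.

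- Summand $\theta$ contributes $-\lambda^\theta\mathbf 1[e\notin C^i]$.
- A summand of larger index uses $h^-$, which is affine in $y$. It contributes zero.
- The summands of smaller index use $h^+$. Together they contribute at most $2\lambda^{\theta-1}$.

Both gains are at most $2(K+1)\lambda^J$, and $\gamma^{-1}\le1+2\delta$. Hence the factors $\gamma^{-1}$ and $\gamma$ add at most $6(K+1)\delta\lambda^J\le1\le\lambda^{\theta-1}$. Each term of the sum in (3.4) is therefore at most $\lambda^\theta(3/\lambda-\mathbf 1[e\notin C^i])$.

Since $D\subseteq C^i$, every element of $z\setminus C^i$ is either faulty or in $G$. It follows that

$$g(w_i|S_i\cup G)\le\lambda^\theta(\Phi+3m/\lambda).$$

The set $O$ contains every $S_i$, and $\gamma^{-1}\le2$. Adding $w_1,\dots,w_K$ in turn, we obtain

$$g(W_\theta|O\cup G)\le2K\lambda^\theta(\Phi+3m/\lambda).\tag{3.5}$$

*Step 3: a lower bound on the same gain.* By (3.2), all summands other than $\theta$ vanish on supersets of $O$. Consequently,

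$$f(W_\theta|O)\ge\lambda^\theta(|z|-t),\qquad f(e|O)\le\lambda^\theta\quad(e\in Y).$$

Using the monotonicity of $g$, and then Definition 1, we get

$$\begin{aligned}g(W_\theta|O\cup G)&\ge g(W_\theta|O)-g(G|O)\\&\ge\lambda^\theta\big(|z|-t-(1+2\delta)|G|\big)\\&\ge\lambda^\theta\big(|z\cap D|-t-2m/\lambda\big).\end{aligned}\tag{3.6}$$

*Step 4: the contradiction.* Whenever the base sets are correct, (3.5) and (3.6) give

$$|z\cap D|-t\le2K\Phi+(6K+2)m/\lambda.$$

The left side never exceeds $m$, and its expectation is at least $t/2=2^{-10}m$. Taking expectations and using (3.3),

$$2^{-10}\le(6K^2+4K+2)\xi+\frac{6K+2}\lambda\le2^{-12}+2^{-12},$$

which is false. $\square$

It remains to show that the shared cores cannot be detected.

**Lemma 8.** *For every deterministic algorithm with $s=\lfloor N^{1/3}\rfloor$ queries, the transcripts on $f_{\rm yes}$ and $f_{\rm no}$ have total variation distance $o(1)$.*

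*Proof.* A query $S\cup q$ evaluates $F$ at $S\cup R(q)$. Let $a$ and $y=Y\setminus z$ be the parts of this set in $A$ and $Y$. If $a$ lies in class $j$ of one of the $J$ levels, we say that the query *opens* $C^1_j,\dots,C^K_j$.

Define an *ideal oracle* by restricting the inner minimum in $h^+$ to the sets opened so far, including those opened by the current query. Its answers depend only on opened sets. A function $\ell_{ij}$ is smaller than both $0$ and $\ell_*$ only if

$$|z|>t\quad\text{and}\quad|z\setminus C^i_j|<\kappa.\tag{3.7}$$

So the real and ideal runs agree until an unopened set satisfies (3.7).

Consider the ideal run on the no-instance. A *collision* occurs if two opened sets have the same core index. At most $Ks$ sets are opened. Given the earlier openings and their core indices, each new index $\pi_i(j)$ is uniform among at least $N-s$ values. A collision therefore has probability at most $(Ks)^2/(N-s)=o(1)$.

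Until a collision, each newly opened set is $p$-random and independent of the earlier ones. Hence the ideal transcripts of the two instances have total variation distance $o(1)$.

Now consider a query of the ideal no-run, with no collision up to and including that query. Condition on the permutations and the opened sets; this fixes $z$. An unopened set $C$ shares its core index with at most one opened set. An element of that opened set lies in the core with conditional probability $1/2$, and any other element does not lie in it. Thus, whether or not the core is shared, elements belong to $C$ independently, each with probability at most

$$\frac12+\frac p{2-p}<0.51.$$

The same bound holds in the yes-instance, where the probability is $p$.

If $|z|>t$, then $\kappa<|z|/4$. By Hoeffding's inequality, $C$ satisfies (3.7) with probability at most $\exp(-2(0.24)^2t)\le\exp(-t/9)$. A union bound over all queries and sets gives

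$$sKN\exp(-t/9)\le K2^{t/12}\exp(-t/9)=o(1).$$

Each real transcript is therefore within $o(1)$ of its ideal transcript, which completes the proof. $\square$

**Theorem 2.** *There are absolute constants $\varepsilon_0,\delta_0>0$ such that each of the following tasks requires $2^{\Omega(n)}$ queries on normalized monotone inputs:*

*(a) distinguishing $\gamma(f)=1$ from $\gamma_{\varepsilon_0}(f)<1$;*

*(b) distinguishing $\gamma(f)=1$ from $\gamma_{\varepsilon_0/\sqrt n}(f)\le1-\delta_0$.*

*In particular, testing monotone submodularity at Hamming distance $\varepsilon_0$ has query complexity $2^{\Theta(n)}$.*

*Proof.* Take $\varepsilon_0=2^{-K-52}$ and $\delta_0=\lambda^{-2}$. Apply Lemma 1 to Construction 2, using Lemmas 6–8 and $N^{1/3}=2^{\Omega(n)}$. Choose $J=r$ for (a). Choose $J=1$ for (b), noting that $r\le\sqrt n$ and that $\gamma_\varepsilon(f)$ is non-decreasing in $\varepsilon$.

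A function with $\gamma_{\varepsilon_0}(f)<1$ is $\varepsilon_0$-far from every monotone submodular function, so a tester solves (a). Conversely, $2^n$ queries always suffice. $\square$

Table 1 compares these bounds with the known ones.

**Table 1.** Query complexity in Hamming distance.

| Task | Distance $\varepsilon$ | Queries | Source |
|---|---|---|---|
| Testing monotonicity | constant | $O(n)$ | [7] |
| Testing submodularity | small constant | $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log n)}$ | [6], [5] |
| Testing monotone submodularity | $\varepsilon_0$ | $2^{\Theta(n)}$ | Theorem 2(a) |
| $\gamma=1$ versus $\gamma_\varepsilon\le1-\delta_0$ | $\varepsilon_0/\sqrt n$ | $2^{\Theta(n)}$ | Theorem 2(b) |
| $\gamma=1$ versus $\gamma_\varepsilon=0$ | $10^{-4}$ | $2^{\Omega(\sqrt n)}$ | Theorem 1 |

## 4. Conclusions

The gap noted in [1] between a sampled estimate and a valid lower bound cannot be closed for general monotone objectives. Even when a small constant fraction of the values is forgiven, $2^{\Omega(\sqrt n)}$ evaluations are needed to tell ratio one from ratio zero. Testing monotone submodularity at a small constant distance requires $2^{\Omega(n)}$ evaluations, far more than testing either of its two defining properties.

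These are asymptotic worst-case results. The constants $\varepsilon_0$ and $\delta_0$ are very small and have not been optimized. The ratio is taken over all subsets, as in [1], and the results do not exclude good bounds for structured objectives.

Two questions remain open. The first is whether the task of Theorem 1 can be solved with $2^{o(n)}$ queries. The second is whether a constant distance and a constant gap in the ratio together still force $2^{\Omega(n)}$ queries.
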